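\documentclass[12pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Summation from Shuffling with a Delayed Clear Message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balle, Bell, Gasc\'on and Nissim showed that $n$ users can sum elements of a group of order $m$ with statistical security $2^{-\sigma}$ by each sending about $(2\sigma+\log m)/\log n$ shuffled messages and one message in the clear. We ask what happens if the clear message is sent \emph{after} the output of the shuffler has been published. The dependence on $\sigma$ then disappears: $O(1+\log m/\log n)$ shuffled messages suffice for all $\sigma\le n^{0.99}$, which is impossible in one round. More generally, if $t\le n/2$ users may collude with the server, the optimal number of shuffled messages in this range is
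\[
\Theta\left(1+\frac{\log m}{\log n}+\min\left\{t,\frac{\sigma}{\log n}\right\}\right),
\]
and the lower bound holds for any number of rounds and any amount of clear communication. For $\sigma=n^{o(1)}$ and large coalitions we show that the formula of Balle et al.\ is asymptotically optimal among all such protocols, including its factor of $2$.
\end{abstract}

\section{Introduction}

Ishai et al.~\cite{ikos} proved that $n$ users can give a server the sum of their private values, while hiding everything else, by cutting each value into additive shares and passing the shares through a shuffler. Balle et al.~\cite{bbgn,bbgn2} showed that this gets cheaper as the crowd grows. In a group of order $m$, about $(2\sigma+\log m)/\log n$ shuffled shares per user give statistical security $2^{-\sigma}$, provided each user sends one further share in the clear. Ghazi et al.~\cite{gmpv} independently obtained a bound of the same order. They also proved that $\Omega(1+\sigma/\log(\sigma n)+\log m/\log n)$ messages are needed by exact one-round protocols in which all users run the same encoder.

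In the protocol of Balle et al.\ the shuffled shares are uniformly random, and only the clear share is computed from the input. The clear share could therefore be sent later, once the shuffler has published its output. Can the users gain anything by looking at that output first?

One use of a published shuffle is well known. Two users who each post a random string anonymously obtain a secret bit, namely which of them posted the smaller string \cite{as,ikos}. Pairwise keys yield secure sums \cite{chaum}, and Beimel et al.~\cite{bhns} showed that, with an honest majority, two rounds of shuffling suffice for every functionality. Summing with pairwise keys takes a number of messages that does not grow with $\sigma$. However, each message yields only one bit of key, so every user sends at least $\log m$ of them and the benefit of the crowd is lost. For $m=\mathrm{poly}(n)$ and $\sigma=\sqrt n$, for example, the better of the two approaches takes $\Theta(\log n)$ messages.

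We show that both benefits can be had together. With one delayed clear message, $O(1+t+\log m/\log n)$ shuffled messages give security $2^{-n^{\alpha}}$, for any fixed $\alpha<1$, against a server that colludes with $t$ users. In the example above this is a constant when $t$ is. We also prove a lower bound for protocols with any number of rounds. It shows that, for $\sigma\le n^\alpha$, the better of our protocol and that of Balle et al.\ is optimal up to a constant factor. So once users may wait for the shuffler, the term $\sigma/\log n$ is needed only to resist collusion. To our knowledge, the number of anonymous messages needed for interactive summation had not been determined before.

The construction treats the shuffler as a dealer of cards, a resource studied for key exchange by Fischer and Wright~\cite{fw}. Users are placed in overlapping blocks, and each block is dealt one complete copy of a group. If the blocks expand well, the keys computed from the cards are exactly independent on all small sets of users, as in Siegel's hash functions~\cite{siegel}. A few ordinary shuffled shares then handle large sets, through a second moment argument like that of \cite{bbgn}. This split follows the ``bounded independence plus noise'' method of Haramaty, Lee and Viola~\cite{hlv}. To reach arbitrary groups we use a bounded form of lattice smoothing~\cite{mr}.

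\section{Preliminaries}

User $i\in[n]$ holds an element $x_i$ of an abelian group $\G$ of order $m\ge2$, and $\vec x=(x_1,\dots,x_n)$. Logarithms are in base $2$, and $\TV$ is total variation distance. We write $(a)_s=a(a-1)\cdots(a-s+1)$ and use the bound $(a)_s\ge(a!)^{s/a}\ge(a/e)^s$.

A \emph{protocol} has finitely many rounds and finite message spaces. In each round, users may publish \emph{clear} messages under their own names and may give \emph{anonymous} messages to a shuffler, which publishes them in uniformly random order. Users have independent private coins and may run different programs. Public coins are allowed, but there are no private channels and no shared secrets. Everything published, including the public coins, forms the \emph{transcript}. The server's output is a function of the transcript and must equal $\sum_ix_i$ with probability at least $0.9$ on every input. The \emph{cost} $k$ is the largest number of anonymous messages that a user may send in total. By labelling messages, one shuffler can simulate several independent ones.

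All parties follow the protocol. The \emph{view} of a coalition $T\subseteq[n]$ consists of the transcript and the inputs and coins of the users in $T$. A protocol is \emph{$(\sigma,t)$-secure} if, whenever $|T|\le t$ and $\vec x,\vec x'$ have the same sum and agree on $T$, the two views of $T$ are within distance $2^{-\sigma}$. For $t=0$ this is the worst-case security of \cite{bbgn}.

Balle et al.~\cite[Corollary 3.1]{bbgn} prove that, for $k\ge3$ and $n\ge19$, sending $k$ shuffled shares and one clear share is $(\sigma,0)$-secure with $\sigma=((k-1)\log(n/e)-\log m)/2$, provided this is at least $1$. Applying this to the users outside the coalition shows that, for $n\ge38$, $t\le n/2$ and $\sigma\ge1$, their protocol is $(\sigma,t)$-secure at cost
\begin{equation}\label{eq:bbgn}
k\le\frac{2\sigma+\log m}{\log(n/(2e))}+3\enspace.
\end{equation}

\section{Our results}

Our basic protocol sums in a group of the form $\A^r$, where $\A$ is abelian of order $q\le n$. It uses a public \emph{layout}, which consists of $d$ layers and vectors $v_1,\dots,v_d\in\Z^r$. Each \emph{layer} is a family of $\lfloor n/q\rfloor$ disjoint \emph{blocks} of $q$ users. For $c\in\A$ and $v\in\Z^r$ we write $cv$ for $(v(1)c,\dots,v(r)c)\in\A^r$. Fix an enumeration $a_1,\dots,a_q$ of $\A$. The \emph{card protocol} with parameters $w$ and $\ell$ runs as follows.
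\begin{enumerate}
\item For each block containing it, user $i$ anonymously sends a uniform \emph{token} of $w+\lceil\log(dn^2)\rceil$ bits, labelled by the layer and the block. It also anonymously sends uniform \emph{shares} $\rv Y_i^{(1)},\dots,\rv Y_i^{(\ell)}\in\A^r$, labelled $1,\dots,\ell$.
\item The users read the shuffler's output. If the token of user $i$ in layer $j$ is the $p$th smallest in its block, its \emph{card} is $\rv C_{ij}=a_p$. If $i$ is in no block of layer $j$, then $\rv C_{ij}=0$. Its \emph{key} is $\rv K_i=\sum_{j=1}^d\rv C_{ij}v_j$. If two tokens in some block are tied, all users take $\rv K_i=0$ instead.
\item User $i$ sends $x_i+\rv K_i+\sum_{j=1}^{\ell}\rv Y_i^{(j)}$ in the clear.
\end{enumerate}
In the absence of ties every block holds each element of $\A$ exactly once, so the server always knows $\sum_i\rv K_i$. It also knows the sum of all shares, and so it recovers $\sum_ix_i$. Our main theorem is obtained by running copies of this protocol in parallel.

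\begin{theorem}[Upper bound]\label{thm:upper}
For all $\alpha\in(0,1)$ and $\varepsilon>0$ there is a constant $C$ with the following property. For $n\ge C$, $1\le\sigma\le n^\alpha$, $t\le n^\alpha$ and every $\G$, there is a $(\sigma,t)$-secure protocol of cost
\[
k\le C\left(\frac{\log m}{\log n}+t+1\right).
\]
It is always correct, and consists of one shuffle of input-independent messages followed by one clear message per user. If $\G$ is cyclic, then
\[
k\le\left(\frac1{1-\alpha}+\varepsilon\right)\frac{\log m}{\log n}+C(t+1)\enspace.
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\sigma\ge5$ and $t\le n-2$. The cost of every $(\sigma,t)$-secure protocol satisfies $k\ge1$ and the following.
\begin{enumerate}
\item[(a)] $m\le10(en)^k$.
\item[(b)] If $0<\lambda\le\frac12$, $3\le s\le\sigma-1$ and $\Pr[\mathrm{Bin}(n-1,\lambda)>t]\le2^{-s-1}$, then
$4^sm\le2^{12}(17kns/\lambda^2)^k$.
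\item[(c)] If the protocol has only one round, then $2^\sigma\le25(2nk)^k$.
\end{enumerate}
\end{theorem}

Part (b) is the main lower bound. Parts (a) and (c) extend the two bounds of Ghazi et al.~\cite{gmpv} to our model. Part (c) shows that the delay is essential: user identities and simultaneous clear messages cannot remove the dependence on $\sigma$.

\begin{corollary}\label{cor:tight}
Fix $\alpha\in(0,1)$. Let $n$ be large, $5\le\sigma\le n^\alpha$ and $0\le t\le n/2$. The least cost $k^*$ of a $(\sigma,t)$-secure protocol is
\[
k^*=\Theta\left(1+\frac{\log m}{\log n}+\min\left\{t,\frac\sigma{\log n}\right\}\right).
\]
Moreover, as $n\to\infty$ with $\sigma=n^{o(1)}$:
\begin{enumerate}
\item[(i)] if $\G$ is cyclic and $t+1=o(\log m/\log n)$, then $k^*=(1+o(1))\log m/\log n$;
\item[(ii)] if $t=n^{1-o(1)}$ and $(\sigma+\log m)/\log n\to\infty$, then $k^*=(1+o(1))(2\sigma+\log m)/\log n$.
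\end{enumerate}
\end{corollary}

For instance, take $m=\mathrm{poly}(n)$, $t=O(1)$ and $\sigma=n^{0.99}$. One round requires $\Omega(n^{0.99}/\log n)$ anonymous messages, pairwise keys require $\Theta(\log n)$, and our protocol requires $O(1)$. Groups of polynomial size are the ones used for differentially private summation of reals in \cite{bbgn2}.

These results are asymptotic. The constant $C$ is large, and we claim no savings at practical sizes. The layout is fixed once and works for all inputs and coalitions, but we obtain it by a probabilistic argument. We leave open an explicit construction, as well as the optimal cost of perfect security.

\section{The proof}

Section~\ref{sec:outline} derives Theorem~\ref{thm:upper} from lemmas that are established in Sections~\ref{sec:layout}--\ref{sec:lift}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and can be read independently. Section~\ref{sec:cor} deduces the corollary.

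\subsection{Proof outline}\label{sec:outline}

Fix $0<\eta\le(1-\alpha)/4$ and let $D=\lceil4/\eta\rceil$. Choose an integer $R$ so large that $L=\lfloor(1+\eta)R\rfloor-6$ satisfies
\begin{equation}\label{eq:constants}
L>R+D\qquad\text{and}\qquad(eL/D)^D<2^{L-R-D}\enspace.
\end{equation}
With $\tau=t+1$, set
\[
r=R\tau,\quad d=L\tau,\quad\delta=D\tau,\quad\ell=2\tau+4,\quad w=\lceil2n^\alpha\rceil,\quad Q=n^{1-\alpha-\eta}\enspace.
\]
The card protocol then has cost at most $d+\ell\le(1+\eta)r$. Until the end of Section~\ref{sec:lift} we assume that $t\le n^\alpha$ and that $n$ is large in terms of $\alpha$ and $\eta$. Implied constants depend only on $\alpha$ and $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We take $\eta$ small in terms of $\alpha$ and $\varepsilon$. If $\log m>2n^\alpha/\eta$, then \eqref{eq:bbgn} is at most $(1+2\eta)\log m/\log n+3$ and we are done. So assume that $\log m=O(n^\alpha)$.

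\emph{Powers of a small group.} Let $2\le|\A|\le Q$ and use the layout given by Lemma~\ref{lem:layout}. Tokens are tied with probability at most $2^{-w}$. When they are not, Lemmas~\ref{lem:fourier} and~\ref{lem:sum} bound the distance between the two views by $2^{-w}$. Thus the card protocol is $(w-1,t)$-secure. Running $\lceil u/r\rceil$ independent copies, we can sum in $\A^u$ with
\begin{equation}\label{eq:block}
\text{cost at most }(1+\eta)(u+r)\qquad\text{and}\qquad\text{distance at most }u2^{1-w}\enspace.
\end{equation}

\emph{Cyclic groups.} Let $f=\lceil3/\eta\rceil$, let $N$ be a product of $f$ distinct primes in $[Q/2,Q]$, and let $b=\lfloor N/(4n^2)\rfloor$. Then
\[
n^f\ge b\ge n^{f(1-\alpha-\eta)-3}\ge n^{f(1-\alpha-2\eta)}\enspace.
\]
Lemma~\ref{lem:lift} reduces summation in $\Z_m$ to summation in $\Z_N^u$ with $u=\lceil\log m/\log b\rceil$. It adds $2nm2^{-n}(4bn^2)^u=2^{-n+O(n^\alpha)}$ to the distance. Since $\Z_N^u\cong\prod_{p\mid N}\Z_p^u$, we may apply \eqref{eq:block} once for each prime. The total cost is at most
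\[
f(1+\eta)(u+r)\le\frac{1+\eta}{1-\alpha-2\eta}\cdot\frac{\log m}{\log n}+O(\tau)\enspace.
\]
The total distance is $O(n^\alpha)2^{-w}+2^{-n+O(n^\alpha)}\le2^{-n^\alpha}$.

\emph{General groups.} Write $\G$ as a product of cyclic groups in which each order divides the preceding one. Let $\G_1$ be the product of the factors of order greater than $\sqrt Q$, and $\G_2$ the product of the rest. We sum in the two groups separately. Let $u'=\lceil2\log m/\log Q\rceil$. The group $\G_1$ has at most $u'$ factors, so Lemma~\ref{lem:lift} applies to it with $u\le\log m/\log b+u'$, and we continue as in the cyclic case.

Cut the list of factors of $\G_2$ into consecutive runs of length $u'$, the last possibly shorter. Let $\A$ be the product of the first factors of the runs. By divisibility, $\G_2$ embeds in $\A^{u'}$. The order of the first factor of any later run is at most the geometric mean of the orders in the run before it. Hence $|\A|\le\sqrt Q\cdot m^{1/u'}\le Q$, and \eqref{eq:block} applies. The two parts together cost $O(\log m/\log n+\tau)$, and the distance is bounded as before.
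\end{proof}

\subsection{Choosing the layout}\label{sec:layout}

Given disjoint sets $S,T$ of users, call a layer \emph{free} for $i\in S$ if in that layer $i$ lies in a block with no other member of $S\cup T$.

\begin{definition}
A layout is \emph{good} if it has the following two properties.
\begin{enumerate}
\item[(G1)] For every $J\subseteq[d]$ with $|J|\ge d-\delta$, the homomorphism $(c_j)_{j\in J}\mapsto\sum_{j\in J}c_jv_j$ maps $\A^J$ onto $\A^r$.
\item[(G2)] For all disjoint $S,T$ with $1\le|S|\le w$ and $|T|\le t$, some $i\in S$ has at least $d-\delta$ free layers.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:layout}
If $2\le q\le Q$, a good layout exists.
\end{lemma}

\begin{proof}
Let $p$ be a prime dividing $q$, and draw $d$ uniform vectors from $\mathbb F_p^r$. A given set of $d-\delta$ of them lies in a hyperplane with probability at most $p^{r+\delta-d}\le2^{-(L-R-D)\tau}$. There are at most $(eL/D)^{D\tau}$ such sets, so by \eqref{eq:constants} there is a choice for which all of them span. Combine these choices by the Chinese remainder theorem. Any $d-\delta$ of the resulting integer vectors generate $\Z_q^r$, since they lie in no subgroup of prime index. As $q\A=0$, this gives (G1).

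For (G2), divide $n$ seats into $\lfloor n/q\rfloor$ blocks of size $q$ and fewer than $q$ spare seats. In each layer independently, seat the users by a uniform permutation. Fix $S$ and $T$, let $s=|S|$, and in each layer reveal the seats of $T$ and then those of $S$ one at a time. A \emph{clash} occurs when a member of $S$ takes a spare seat or enters a block that is already occupied. Whatever has been revealed, the next member of $S$ clashes with probability at most
\[
\rho=\frac{(w+t)q}{n-w-t}\le4n^{-\eta}\enspace.
\]
If a layer is not free for $i\in S$, then either $i$ clashes there, or $i$ is the first occupant of a block in which a later member of $S$ clashes. So if (G2) fails for $S,T$, more than $\delta s/2$ of the $ds$ placements of members of $S$ are clashes. This has probability at most $2^{ds}\rho^{\delta s/2}$. There are at most $n^{s+t}\le n^{\tau s}$ pairs $S,T$ with $|S|=s$. Since $\rho^{D/2}\le2^Dn^{-2}$, property (G2) fails with probability at most
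\[
\sum_{s\ge1}\left(n2^L\rho^{D/2}\right)^{\tau s}=O(1/n)<1\enspace.\qedhere
\]
\end{proof}

\subsection{Reduction to a sum over characters}\label{sec:fourier}

Fix a good layout and a coalition $T$ with $|T|\le t$. Let $I=[n]\setminus T$ and $h=|I|\ge n/2$. Call a block \emph{live} if it is disjoint from $T$. We reveal to the coalition the multiset of tokens in every block, the owner of each token in the blocks that are not live, and the shares of $T$. The law of this information does not depend on the inputs. In this section and the next we condition on a value of it that has no ties.

Under this conditioning, the cards in the live blocks are given by independent uniform bijections to $\A$, and all other cards are fixed. The vector $\vec{\rv K}=(\rv K_i)_{i\in I}$ has a fixed sum and is independent of the shares.

Write a character of $(\A^r)^I$ as a tuple $\chi=(\chi_i)_{i\in I}$ of characters of $\A^r$. If its distinct entries have multiplicities $h_0,h_1,\dots$, let $M(\chi)=h!/\prod_ah_a!$. Let $\mathcal X$ be the set of nonconstant tuples in which the trivial character is one of the most frequent entries, and put
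\[
\Sigma=\sum_{\chi\in\mathcal X}\big|\Ex[\chi(\vec{\rv K})]\big|^2M(\chi)^{-\ell}\enspace.
\]

\begin{lemma}\label{lem:fourier}
If $\vec x,\vec x'$ have the same sum and agree on $T$, the two conditional views of $T$ are within distance $\sqrt\Sigma$.
\end{lemma}

\begin{proof}
Let $\vec{\rv Y}^{(j)}=(\rv Y_i^{(j)})_{i\in I}$, let $\mathcal Y$ record the multiset of entries of each $\vec{\rv Y}^{(j)}$, and let $\vec{\rv W}=\vec{\rv K}+\sum_j\vec{\rv Y}^{(j)}$. The view can be simulated from $\mathcal Y$, $\vec x_I+\vec{\rv W}$ and the inputs of $T$. Given $\mathcal Y$, the vector $\vec{\rv W}$ lies in a known coset of the subgroup of tuples with sum zero. Let $\Delta(\mathcal Y)$ be the distance from its conditional law to the uniform law on that coset. Adding $\vec x_I$ or $\vec x'_I$ to a uniform element of the coset gives the same distribution. So the views are within distance $2\Ex[\Delta]$.

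The characters of the sum-zero subgroup are the tuples $\chi$ modulo constant tuples, and every nontrivial class meets $\mathcal X$. By Cauchy--Schwarz, Parseval and independence,
\[
4\Delta(\mathcal Y)^2\le\sum_{\chi\in\mathcal X}\big|\Ex[\chi(\vec{\rv K})]\big|^2\prod_{j=1}^\ell\big|\Ex[\chi(\vec{\rv Y}^{(j)})\mid\mathcal Y]\big|^2\enspace.
\]
The $\ell$ factors in the product are independent. Let $\pi$ be a uniform permutation of $I$. Given $\mathcal Y$, the vectors $\vec{\rv Y}^{(j)}$ and $\pi\vec{\rv Y}^{(j)}$ are independent and have the same law. Since $\vec{\rv Y}^{(j)}$ is uniform, orthogonality of characters shows that each factor has expectation
\[
\Ex\Big[\chi(\vec{\rv Y}^{(j)})\,\overline{\chi(\pi\vec{\rv Y}^{(j)})}\Big]=\Pr[\pi\text{ fixes the tuple }\chi]=M(\chi)^{-1}\enspace.
\]
Therefore $(2\Ex[\Delta])^2\le4\Ex[\Delta^2]\le\Sigma$.
\end{proof}

\subsection{Bounding the sum over characters}\label{sec:sum}

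Without keys, the characters with a single nontrivial entry would already contribute at least $h^{1-\ell}$ to $\Sigma$. They correspond to the isolated vertices of the random graph in \cite{bbgn}. Part (a) of the next lemma removes all characters of small support. Part (b) lets us control the others with far fewer than $r$ shares.

\begin{lemma}\label{lem:keys}
Let $S\subseteq I$.
\begin{enumerate}
\item[(a)] If $|S|\le w$, then $\vec{\rv K}_S$ is uniform on $(\A^r)^S$.
\item[(b)] For $S$ of any size and any fixed $(\chi_i)_{i\in I\setminus S}$, we have $\sum_{(\chi_i)_{i\in S}}|\Ex[\chi(\vec{\rv K})]|^2\le e^{d|S|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $S$ be nonempty and take $i\in S$ as in (G2). Its cards in free layers are independent uniform elements of $\A$, independent of all other cards held by $S$. By (G1), $\rv K_i$ is uniform and independent of $\vec{\rv K}_{S\setminus\{i\}}$. The claim follows by induction on $|S|$.

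For (b), consider a live block with $s$ members of $S$. Each assignment of cards to them has probability at most $1/(q)_s\le(e/q)^s$. So the joint law of the cards of $S$ in live blocks is pointwise at most $e^{d|S|}$ times the law of independent uniform cards. By (G2) applied to singletons, each user in $I$ is in at least $d-\delta$ live blocks. Independent uniform cards would therefore make $\vec{\rv K}_S$ uniform, by (G1). Hence every value of $\vec{\rv K}_S$ has probability at most $e^{d|S|}q^{-r|S|}$. If $\vec{\rv K}'$ is an independent copy of $\vec{\rv K}$, orthogonality shows that the sum in (b) equals
\[
q^{r|S|}\,\Ex\Big[\one[\vec{\rv K}_S=\vec{\rv K}'_S]\prod_{i\in I\setminus S}\chi_i(\rv K_i-\rv K_i')\Big]\le q^{r|S|}\,\Pr[\vec{\rv K}_S=\vec{\rv K}'_S]\le e^{d|S|}\enspace.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
$\Sigma\le4^{-w}$.
\end{lemma}

\begin{proof}
Each $\chi\in\mathcal X$ partitions $I$ into level sets $I_0,I_1,\dots,I_c$, where $I_0$ carries the trivial character and has maximum size. Let $s=h-|I_0|\ge1$. By Lemma~\ref{lem:keys}(a), only partitions with $s>w$ contribute to $\Sigma$. Fix one, and write $M$ for the common value of $M(\chi)$. Then
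\begin{equation}\label{eq:M}
M=\prod_{a=1}^c\binom{|I_0|+\dots+|I_a|}{|I_a|}\ge\prod_{a=1}^c\binom{2|I_a|}{|I_a|}\ge2^s\enspace.
\end{equation}
For $a\ge1$, call $I_a$ \emph{small} if $|I_a|\le\sqrt h$ and \emph{large} otherwise. There are at most $s/\sqrt h$ large parts. As $n$ is large, the number of ways to choose the entries of $\chi$ on them is at most
\[
q^{rs/\sqrt h}\le n^{R\tau s/\sqrt h}\le2^{\tau s}\le M^\tau\enspace.
\]
Let $S$ be the union of the small parts. Again using that $n$ is large,
\[
M\ge\frac{(h)_{|S|}}{\prod_{I_a\text{ small}}|I_a|!}\ge\left(\frac{\sqrt h}e\right)^{|S|}\ge e^{L|S|}\enspace.
\]
By Lemma~\ref{lem:keys}(b), once the entries outside $S$ are fixed, the sum of $|\Ex[\chi(\vec{\rv K})]|^2$ over the entries in $S$ is at most $e^{L\tau|S|}\le M^\tau$. So the partition contributes at most $M^{2\tau-\ell}=M^{-4}$ to $\Sigma$.

There are $M$ ordered partitions with a given sequence of part sizes, and at most $2^{s-1}$ such sequences for each $s$. With \eqref{eq:M} this gives
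\[
\Sigma\le\sum_{s>w}2^{s-1}8^{-s}\le4^{-w}\enspace.\qedhere
\]
\end{proof}

\subsection{Reduction to integer vectors}\label{sec:lift}

To change the group, one could add the base-$b$ digits of the inputs over the integers, but the carries would leak. We avoid this by having each user choose a random digit vector that represents its input.

\begin{lemma}\label{lem:lift}
Let $\G=\prod_j\Z_{m_j}$ have order $m<2^n$. Let $b\ge2$ and $N\ge4bn^2$ be integers, and let $u=\sum_j\lceil\log m_j/\log b\rceil$. Any summation protocol for $\Z_N^u$ yields one for $\G$ with the same messages and the same correctness, whose distance against coalitions of size at most $t$ is larger by at most $2nm2^{-n}(4bn^2)^u$.
\end{lemma}

\begin{proof}
Let $\psi:\Z^u\to\G$ read $u_j=\lceil\log m_j/\log b\rceil$ coordinates as the base-$b$ digits of an element of $\Z_{m_j}$, for each $j$. For a character $\chi$ of $\G$, define $\theta_\chi\in(\mathbb R/\Z)^u$ by $\chi(\psi(z))=\exp(2\pi\mathrm i\langle\theta_\chi,z\rangle)$. Write $\|\theta\|$ for the largest distance of a coordinate of $\theta$ from $\Z$.

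We claim that $\|\theta_\chi\|\ge1/(2b)$ for nontrivial $\chi$. For some $j$ and some $a\not\equiv0\pmod{m_j}$, the numbers $ab^l/m_j$ with $0\le l<u_j$ are coordinates of $\theta_\chi$. Suppose all of them had norm less than $1/(2b)$. Then each multiplication by $b$ would multiply the norm by exactly $b$, giving $\|ab^{u_j}/m_j\|=b^{u_j}\|a/m_j\|\ge1$, which is impossible. It follows that the points $\theta_\chi$ are pairwise at least $1/(2b)$ apart.

Let $\mu$ be the law of the sum of $n$ independent uniform points of $\{0,\dots,4b-1\}^u$, and let $\hat\mu(\theta)=\sum_z\mu(z)\exp(2\pi\mathrm i\langle\theta,z\rangle)$. Summing a geometric series gives
\[
|\hat\mu(\theta)|\le(8b\|\theta\|)^{-n}\le2^{-n}\qquad\text{when }\|\theta\|\ge1/(4b)\enspace.
\]
For $x\in\G$ put $\nu_x(z)=m\,\mu(z)\one[\psi(z)=x]$, so that $\hat\nu_x(\theta)=\sum_\chi\overline{\chi(x)}\,\hat\mu(\theta+\theta_\chi)$. For each $\theta$, let $\chi^\theta$ be a character minimizing $\|\theta+\theta_\chi\|$. All other characters have $\|\theta+\theta_\chi\|\ge1/(4b)$, so their terms total at most $\gamma=m2^{-n}<1$ in absolute value. Taking $\theta=0$ shows that the mass of $\nu_x$ is within $\gamma$ of $1$. Its normalization $\mu_x$ therefore satisfies
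\begin{equation}\label{eq:lift}
\Big|\hat\mu_x(\theta)-\overline{\chi^\theta(x)}\,\hat\mu(\theta+\theta_{\chi^\theta})\Big|\le2\gamma\enspace.
\end{equation}

In the new protocol, user $i$ draws $\rv Z_i\sim\mu_{x_i}$ and uses it as its input in $\Z_N^u$. The coordinates of $\sum_i\rv Z_i$ lie in $[0,4bn^2)$, so the server recovers this sum over the integers and applies $\psi$.

Let $I$ be the set of users outside the coalition. Both terms in \eqref{eq:lift} have modulus at most $1$. Hence $\prod_{i\in I}\hat\mu_{x_i}(\theta)$ is within $2n\gamma$ of a quantity that depends on the inputs only through $\sum_{i\in I}x_i$. For two inputs that agree on this sum, Fourier inversion shows that the two laws of $\sum_{i\in I}\rv Z_i$ differ by at most $4n\gamma$ at each point. They are thus within distance $2n\gamma(4bn^2)^u$. We can couple the two vectors $(\rv Z_i)_{i\in[n]}$ so that they agree on the coalition and, except with this probability, have equal sums. The security of the given protocol completes the proof.
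\end{proof}

\subsection{Lower bounds for arbitrary protocols}\label{sec:lower}

Fix a protocol as in Theorem~\ref{thm:lower}. We may assume that every user sends exactly $k$ anonymous messages. Indeed, users can append blank messages at the end, and the total number of blanks is already determined by the transcript.

Run the protocol on independent uniform inputs $\rv X_1,\dots,\rv X_n$, and let $\rv P$ be the transcript. Number the anonymous messages in $\rv P$ from $1$ to $nk$. The \emph{hand} $\rv H_i\subseteq[nk]$ is the set of positions of the messages sent by user $i$. Let $\rv X'\in\G$ be uniform and independent of everything else.

\begin{lemma}\label{lem:hands}
\leavevmode
\begin{enumerate}
\item[(a)] There is a function $g$ with $\Pr[g(\rv P,\rv H_1)=\rv X_1]\ge0.9$.
\item[(b)] If $1\notin T$ and $|T|\le t$, then $\TV\big((\rv X_1,\rv P,(\rv H_i)_{i\in T}),(\rv X',\rv P,(\rv H_i)_{i\in T})\big)\le2^{-\sigma}$.
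\end{enumerate}
\end{lemma}

\begin{proof}
Fix the transcript and all hands. These determine what each user sent and saw in every round. The inputs and coins are consistent with them exactly when a separate condition holds for each user, and the condition for user $i$ involves only $\rv P$ and $\rv H_i$. All consistent choices give the transcript and hands the same probability. So the inputs are conditionally independent, and the conditional law of $\rv X_1$ depends only on $\rv P$ and $\rv H_1$. Let $g$ return a most likely value under this law, and let it be arbitrary on impossible arguments. Once the other inputs are also fixed, only one value of $\rv X_1$ makes the server's output correct. So $g$ is correct at least as often as the server, which proves (a).

For (b), choose $j\notin T\cup\{1\}$, and form a second input vector by replacing $\rv X_1$ with $\rv X'$ and $\rv X_j$ with $\rv X_j+\rv X_1-\rv X'$. This vector has the same sum and agrees with the first on $T$. It is also uniform and independent of $\rv X_1$. Security therefore gives the claim with the view of $T$ in place of $(\rv P,(\rv H_i)_{i\in T})$. Given the transcript and all inputs and coins, identical messages within a round are assigned to their senders uniformly at random. So the hands of $T$ can be sampled, with the correct joint law, from the view of $T$.
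\end{proof}

The attack in part (b) of the theorem sums over all possible hands of user $1$. A random coalition weights each candidate according to which of its members hold a message in it, in such a way that every false candidate cancels in expectation. To control the fluctuations we use hypercontractivity \cite[Theorem 10.21]{od}: if $F$ is a polynomial of degree at most $k$ in independent bits of mean $\lambda\le1/2$, then for $s>2$,
\begin{equation}\label{eq:hyper}
\|F\|_s\le\left(\sqrt{s-1}\,\lambda^{1/s-1/2}\right)^k\|F\|_2\le(s/\lambda)^{k/2}\|F\|_2\enspace.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $k=0$, then $g$ depends only on $\rv P$, and Lemma~\ref{lem:hands} gives $0.9\le1/m+2^{-\sigma}$, which is false. So $k\ge1$.

\emph{Part (a).} For $x\in\G$, let $\mathcal A_x$ be the family of $k$-subsets $H\subseteq[nk]$ with $g(\rv P,H)=x$. Call $x$ \emph{light} if $|\mathcal A_x|\le10(en)^k/m$. This depends only on $x$ and $\rv P$. As $\binom{nk}k\le(en)^k$, at most a tenth of the values are not light. By Lemma~\ref{lem:hands} with $T=\emptyset$,
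\begin{equation}\label{eq:light}
\Pr[\rv X_1\text{ is light and }\rv H_1\in\mathcal A_{\rv X_1}]\ge0.9-0.1-2^{-\sigma}\ge3/4\enspace.
\end{equation}
In particular a light value can have a nonempty family, which proves (a).

\emph{Part (b).} Put each user $i\ge2$ in $T$ with probability $\lambda$, independently of each other and of the execution. The variables $\xi_i=1-\one[i\in T]/\lambda$ have mean $0$ and variance at most $1/\lambda$. Let $O(H)=\{i\ge2:H\cap\rv H_i\ne\emptyset\}$, and define
\[
F(x)=\one[x\text{ is light}]\sum_{H\in\mathcal A_x}\ \prod_{i\in O(H)}\xi_i\enspace.
\]
Since $\xi_i=1$ for $i\notin T$, this is a function of $x$, $T$, $\rv P$ and the hands of $T$. By Lemma~\ref{lem:hands}(b),
\begin{equation}\label{eq:close}
\TV(F(\rv X_1),F(\rv X'))\le2^{-\sigma}+\Pr[|T|>t]\le2^{-s}\enspace.
\end{equation}
The set $O(H)$ is empty only for $H=\rv H_1$, so averaging over $T$ removes all other terms. Thus $\Ex[F(\rv X_1)]\ge3/4$ by \eqref{eq:light}, whereas $\Ex[F(\rv X')]\le1/m\le1/2$.

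Now fix $x$ and everything except $T$, and write $F(x)=\sum_UN_U\prod_{i\in U}\xi_i$ over sets $U$ of size at most $k$. The coefficients are nonnegative and total at most $10(en)^k/m$. A set $H$ with $O(H)=U$ lies in the union of at most $k+1$ given hands, so $N_U\le\binom{k(k+1)}k\le(6k)^k$. By orthogonality,
\[
\Ex_T[F(x)^2]\le\lambda^{-k}\sum_UN_U^2\le\frac{10}m\left(\frac{17kn}\lambda\right)^k.
\]
By \eqref{eq:hyper}, both $F(\rv X_1)$ and $F(\rv X')$ have $L^s$ norm at most $B$, where $B^2=(10/m)(17kns/\lambda^2)^k$. By \eqref{eq:close} they can be coupled so as to differ with probability at most $2^{-s}$. H\"older's inequality then gives
\[
\frac14\le\Ex[F(\rv X_1)]-\Ex[F(\rv X')]\le2B\,(2^{-s})^{1-1/s}=4B\,2^{-s}\enspace.
\]
Hence $4^s\le256B^2$, which implies (b).

\emph{Part (c).} In a one-round protocol the users are independent given the public coins. By the proof of Lemma~\ref{lem:hands}(a), we may take $g$ to be a function of the public coins, the clear messages of user $1$, and the multiset of its anonymous messages. Introduce a variable $z_y$ for each possible anonymous message $y$, and identify multisets with monomials. Let $\Phi_i=\prod_y(1+z_y)$, where $y$ ranges over the $k$ anonymous messages of user $i$ with multiplicity. The product $\Phi=\prod_i\Phi_i$ is determined by $\rv P$. Let $\Psi$ be the expectation of $\prod_{i\ge2}\Phi_i$ given the public coins. Its constant term is $1$, so $\Phi/\Psi$ is a formal power series.

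Let $F(x)$ be the sum of the coefficients in $\Phi/\Psi$ of the degree-$k$ monomials that $g$ maps to $x$. This is a function of $x$ and $\rv P$. Averaging over users $2,\dots,n$ turns $\Phi/\Psi$ into $\Phi_1$, whose degree-$k$ part is the monomial of the messages of user $1$. So $\Ex[F(\rv X_1)]\ge0.9$ and $\Ex[F(\rv X')]=1/m\le1/2$.

Expanding $1/\Psi=\sum_{j\ge0}(1-\Psi)^j$ shows that $|F(x)|$ is at most the coefficient of $z^k$ in $(1+z)^{nk}/(2-(1+z)^{nk})$. This series has nonnegative coefficients, and its value at $z=1/(2nk)$ is at most $\sqrt e/(2-\sqrt e)<5$. Thus $|F(x)|\le5(2nk)^k$. Lemma~\ref{lem:hands}(b) with $T=\emptyset$ now gives $0.4\le10(2nk)^k2^{-\sigma}$, which is (c).
\end{proof}

\subsection{Matching the bounds}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the upper bound, use Theorem~\ref{thm:upper} when $t\le\sigma/\log n$, and \eqref{eq:bbgn} otherwise. For the lower bound, $k^*\ge1$ and Theorem~\ref{thm:lower}(a) give the first two terms. For the third we may assume $k^*\le n$. Take $\lambda=n^{-2}$, for which $\Pr[\mathrm{Bin}(n-1,\lambda)>t]\le n^{-(t+1)}$, and take $s=\min\{\sigma,(t+1)\log n\}-1$. Theorem~\ref{thm:lower}(b) gives $2s\le12+k^*\log(17n^7)$, so $k^*=\Omega(\min\{t,\sigma/\log n\})$.

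In (i), the lower bound is Theorem~\ref{thm:lower}(a). If $t\le\sigma$, the upper bound follows from Theorem~\ref{thm:upper}, applied with arbitrarily small $\alpha$ and $\varepsilon$. If $t>\sigma$, then $\sigma=o(\log m)$ and it follows from \eqref{eq:bbgn}.

In (ii), the upper bound is \eqref{eq:bbgn}. If $\log m\ge\sigma\log n$, the lower bound follows from Theorem~\ref{thm:lower}(a). Otherwise $k^*=n^{o(1)}$ by \eqref{eq:bbgn}. Take $\lambda=t/(2n)=n^{-o(1)}$ and $s=\sigma-1$. The Chernoff bound gives $\Pr[\mathrm{Bin}(n-1,\lambda)>t]\le e^{-t/6}\le2^{-\sigma}$, and $17k^*ns/\lambda^2=n^{1+o(1)}$. Theorem~\ref{thm:lower}(b) therefore gives
\[
2\sigma+\log m\le14+(1+o(1))\,k^*\log n\enspace.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{as} B.~Alpern and F.~B. Schneider. Key exchange using ``keyless cryptography''. \emph{Information Processing Letters}, 16(2), 1983.

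\bibitem{bbgn} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. Improved summation from shuffling. arXiv:1909.11225, 2019.

\bibitem{bbgn2} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. Private summation in the multi-message shuffle model. In \emph{ACM CCS}, 2020. arXiv:2002.00817.

\bibitem{bhns} A.~Beimel, I.~Haitner, K.~Nissim, and U.~Stemmer. On the round complexity of the shuffle model. In \emph{TCC}, 2020. arXiv:2009.13510.

\bibitem{chaum} D.~Chaum. The dining cryptographers problem: unconditional sender and recipient untraceability. \emph{Journal of Cryptology}, 1(1), 1988.

\bibitem{fw} M.~J. Fischer and R.~N. Wright. Bounds on secret key exchange using a random deal of cards. \emph{Journal of Cryptology}, 9(2), 1996.

\bibitem{gmpv} B.~Ghazi, P.~Manurangsi, R.~Pagh, and A.~Velingker. Private aggregation from fewer anonymous messages. In \emph{EUROCRYPT}, 2020. arXiv:1909.11073.

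\bibitem{hlv} E.~Haramaty, C.~H. Lee, and E.~Viola. Bounded independence plus noise fools products. \emph{SIAM Journal on Computing}, 47(2), 2018.

\bibitem{ikos} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Cryptography from anonymity. In \emph{FOCS}, 2006.

\bibitem{mr} D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM Journal on Computing}, 37(1), 2007.

\bibitem{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{siegel} A.~Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM Journal on Computing}, 33(3), 2004.

\end{thebibliography}

\end{document}
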